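\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{rmk}{Remark}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Streaming Monotone $k$-Submodular Cover with a Matroid Constraint:
Reaching the Optimal Utility Factor up to $\epsilon$ in
$\Theta(\log\log(1/\epsilon))$ Passes for $k\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the monotone $k$-submodular cover problem with a matroid constraint, one
labels a cheapest independent set so that its utility reaches a threshold $T$.
With polynomially many value queries, no fraction of $T$ above $k/(2k-1)$ can
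be guaranteed, even offline. For every $k\ge3$, we determine up to a constant
factor how many streaming passes it takes to come within $\epsilon$ of this
limit.

For any integer $H\ge1$, our randomized algorithm makes
$O(H+\log\log(1/\epsilon))$ passes and stores
$n^{1/H}\poly(r,1/\epsilon,\log(nk/L))$ elements. Here $n$ is the number of
elements, $r$ is the rank, and $L$ is the ratio of the smallest cost to the
largest. The solution costs $O(\log(1/\epsilon))$ times the optimum, and at
most the optimum for unit costs. Conversely, an algorithm that stores at most
$n/\log^3n$ elements and makes polynomially many value queries, all on stored
elements, needs $\Omega(\log\log(1/\epsilon))$ passes, whatever its solution
costs. In a distributed coordinator model, the corresponding bounds are
$O(H\log\log(1/\epsilon))$ and $\Omega(\log\log(1/\epsilon))$ rounds.

\noindent\textbf{keywords:} $k$-submodular cover; matroid constraint;
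streaming algorithm; bicriteria algorithm; pass complexity.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A $k$-submodular function measures the utility of selecting some elements and
giving each of them one of $k$ labels~\cite{HK,WZ}. The labels may be the
topics of an advertising campaign or the types of a sensor~\cite{OY}. Li, Du,
Liu, Zhou and Li~\cite{Li} recently introduced the covering version with a
matroid constraint, denoted by $k$SC-M. Given a utility $g$, a threshold $T$,
positive element costs $c$ and a matroid $(V,\mathcal I)$, the problem is
\[
\min_{\mathbf x\in(k+1)^V}c(\mathbf x)\qquad\text{s.t.}\qquad
g(\mathbf x)\ge T,\qquad \supp(\mathbf x)\in\mathcal I .
\]
For monotone $g$, their greedy algorithm reaches utility
$\frac{L}{L+1}(1-\epsilon)T$ at $O(1/\epsilon)$ times the optimal cost, where
$L=c_{\min}/c_{\max}$. It scans the ground set once for every selected
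element. They ask for streaming and distributed algorithms.

We study how many passes a streaming algorithm needs to guarantee as much
utility as the best offline algorithm, up to an error $\epsilon T$. For
$k\ge3$, the answer is doubly logarithmic in $1/\epsilon$.

\noindent\textbf{Related work.}
Wolsey~\cite{Wolsey} analyzed the greedy algorithm for submodular cover.
Without a matroid, streaming algorithms for $k$-submodular cover were given by
Pham et al.~\cite{Pham} and Wang et al.~\cite{Wang}, and a fast offline
algorithm by Nguyen et al.~\cite{Nguyen}. Their utility factors are at most
$1/2$.

For unconstrained monotone $k$-submodular maximization, Iwata, Tanigawa and
Yoshida~\cite{ITY} obtained the ratio $k/(2k-1)$. Chen~\cite{Chen} proved
that, for every fixed $k\ge2$, any larger constant requires exponentially many
value queries. A covering algorithm can be run on a geometric sequence of
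thresholds, so this limit also applies to the utility factor of $k$SC-M.
Under a general matroid, the offline guarantees that we know from the
literature stop at $1/2$~\cite{Sakaue,ZHW}. Streaming $k$-submodular
maximization under size and knapsack constraints is treated in~\cite{EN,SEN}.

For ordinary monotone submodular maximization under a matroid, the optimal
offline ratio is $1-1/e$~\cite{CCPV}. Feldman et al.~\cite{FLNSZ} come within
$\epsilon$ of it in $\poly(1/\epsilon)$ passes, with memory nearly linear in
the rank. Barbosa et al.~\cite{BENW} do so in $O(1/\epsilon)$ distributed
rounds. See~\cite{FNSZ,Recent} for lower bounds and recent work on that case.

\noindent\textbf{Our contributions.}
All our results concern monotone utilities and $k\ge3$.

First, we give a randomized algorithm with utility factor
$k/(2k-1)-\epsilon$ for arbitrary matroids and costs. It makes
$O(H+\log\log(1/\epsilon))$ passes and stores
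$n^{1/H}\poly(r,1/\epsilon,\log(nk/L))$ elements (Theorem~\ref{thm:upper}).
Its cost factor is $O(\log(1/\epsilon))$ in general and $1$ for unit costs
(Corollary~\ref{cor:unit}). Neither factor depends on $L$.

Second, we show that $\Omega(\log\log(1/\epsilon))$ passes are necessary for
algorithms that store at most $n/\log^3n$ elements and make polynomially many
queries on stored elements (Theorem~\ref{thm:lower}). The hard instances have
unit costs and a partition matroid of rank $O(\log^2n)$. The two bounds
therefore match for every fixed $H\ge2$.

Third, we transfer both bounds to a distributed model, with an extra factor
$H$ in the upper bound (Corollary~\ref{cor:dist} and
Theorem~\ref{thm:lower}). Our constants are very large, and the results are
meant as statements about asymptotic complexity.

The rate has the following source. Suppose that we commit a fraction $\sigma$
of the matroid's capacity to a tentative independent set. Where this set
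agrees with the optimum, suitable labels lose nothing against the factor
$k/(2k-1)$. Where it disagrees, we earn a surplus proportional to $\sigma$.
The capacity wasted there costs only about $\sigma^{1.05}$, because
$k/(2k-1)<1-1/e$ leaves some room. Hence a step of size $\sigma^{1.02}$ pays
for a step of size $\sigma$, and $O(\log\log(1/\epsilon))$ steps take us from
size $\epsilon$ to constant size.

Several ingredients come from earlier work. The first stage of the algorithm
uses the labeling rule of~\cite{ITY} and the swapping rule of~\cite{CK,CGQ},
in a fractional form as in~\cite{FLNSZ}. The second stage uses Clarkson's
reweighting~\cite{Clarkson} (see also~\cite{Assadi}) and a growing pool of
elements as in~\cite{BENW}. Its reduction to online linear optimization is in
the spirit of non-oblivious local search~\cite{FW} and of the $k$-submodular
methods of Soma~\cite{Soma} and Aggarwal~\cite{Aggarwal}. The lower bound
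combines hidden sets~\cite{SF} with hidden labels~\cite{ITY,Chen}.

\noindent\textbf{Organization.}
Section~\ref{sec:pre} fixes the notation and the models.
Section~\ref{sec:alg} describes and analyzes the algorithm.
Section~\ref{sec:unit} treats unit costs and proves the lower bound.
Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

Let $|V|=n$. A $k$-set $\mathbf x\in(k+1)^V$ assigns to each element a value
$\mathbf x(e)\in\{0\}\cup[k]$. Its support consists of the elements with
nonzero value, and $c(\mathbf x)$ is the cost of its support. We write
$\mathbf x_{-e}$ for $\mathbf x$ with $e$ removed, and
$\Delta_{(e,i)}g(\mathbf x)$ for the gain of adding
$e\notin\supp(\mathbf x)$ with label $i$. For element weights $w$, let
$w(A)=\sum_{e\in A}w(e)$. Throughout, $k\ge3$ and
\[
\kappa=1-\frac1k\ge\frac23,\qquad R=1+\kappa,\qquad
\alpha=\frac1R=\frac{k}{2k-1}.
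\]

\textbf{Monotone $k$-submodularity.}
By~\cite{WZ}, $g$ is monotone and $k$-submodular if and only if
$\Delta_{(e,i)}g(\mathbf x)\ge\Delta_{(e,i)}g(\mathbf y)\ge0$ whenever
$\mathbf y$ extends $\mathbf x$ and $e\notin\supp(\mathbf y)$. We assume
$g(\mathbf 0)=0$ and $T>0$. The function $f=\min\{g/T,1\}$ is again monotone
and $k$-submodular~\cite[Lemma~1]{Li}.

\textbf{Multilinear extension.}
A \emph{point} is a vector $x\in\mathbb R_+^{V\times[k]}$ with
$|x_e|:=\sum_ix_{e,i}\le1$ for all $e$. A sample $\mathbf X$ of $x$ gives each
element $e$, independently, the label $i$ with probability $x_{e,i}$. As
in~\cite{ZHW}, let $F(x)=\EE f(\mathbf X)$. This function is affine in each
row $x_e$, and
\[
\partial_{e,i}F(x)=\EE\,\Delta_{(e,i)}f(\mathbf X_{-e})\in[0,1]
\]
is nonincreasing in $x$. Thus $F$ is nondecreasing and concave along
nonnegative directions. It also has \emph{decreasing increments}: for
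$d\ge0$, the difference $F(x+d)-F(x)$ is nonincreasing in $x$. The vector
$\one_{\mathbf y}$ is the point representing the $k$-set $\mathbf y$.

\textbf{Matroid.}
The matroid $(V,\mathcal I)$ has rank $r$, and we discard its loops. Let
$Q\in\mathcal I$ carry nonnegative weights $w$. The \emph{price} $\pi(e)$ of
$e\in V$ is the largest $\theta\ge0$ such that $e$ is spanned by
$\{e'\in Q:w(e')\ge\theta\}$. It is $0$ if $Q$ does not span $e$. So $\pi=w$
on $Q$. If $Q+e$ contains a circuit, then $\pi(e)$ is the least weight of
another element of that circuit.

\begin{lemma}\label{lem:price}
Every $O\in\mathcal I$ satisfies $\pi(O)\le w(Q)$ and
$\pi(O\setminus Q)\le w(Q\setminus O)$. No price decreases if we insert an
element $e$ of weight at least $\pi(e)$ into $Q$ and delete a lightest other
element of the resulting circuit, if there is one.
\end{lemma}

\begin{proof}
For $\theta>0$, the elements of $O$ with price at least $\theta$ are
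independent and are spanned by $\{e'\in Q:w(e')\ge\theta\}$. Comparing
cardinalities and integrating over $\theta$ gives the first inequality.
Subtracting $w(O\cap Q)$ gives the second. The exchange shrinks none of these
spans, which proves the last claim.
\end{proof}

Below, ``with high probability'' means with an error probability that is any
prescribed inverse polynomial in $nk/\epsilon$.

\begin{lemma}\label{lem:round}
Let $x$ be a point such that $(|x_e|)_e$ lies in the matroid polytope,
$\sum_ec(e)|x_e|\le2B$, and $c(e)\le B$ whenever $x_e\ne0$. For
$\gamma\in(0,1)$, with high probability and in time polynomial in the input
size and $1/\gamma$, we can find a $k$-set $\mathbf s$ with independent
support such that
\[
c(\mathbf s)\le(3+\log_2(1/\gamma))B\qquad\text{and}\qquad
f(\mathbf s)\ge F(x)-2\gamma .
\]
\end{lemma}

\begin{proof}
Swap rounding~\cite{CVZ} gives a random $S\in\mathcal I$ with two properties.
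First, $\Pr[A\subseteq S]\le\prod_{e\in A}|x_e|$ for every $A$. Second, every
monotone submodular function has at least the same expectation on $S$ as under
independent sampling with the probabilities $|x_e|$.

Independently of $S$, draw the labels from the distributions $x_e/|x_e|$. For
fixed labels, $f$ is a monotone submodular function of the support. Hence the
resulting $k$-set has expected value at least $F(x)$. Moreover,
\[
\EE\,2^{c(S)/B}\le\EE\prod_{e\in S}(1+c(e)/B)\le\exp(2)<8 .
\]
So the cost bound fails with probability at most $\gamma$, and in that case we
return $\mathbf 0$. The value now lies in $[0,1]$ and has mean at least
$F(x)-\gamma$. It is thus at least $F(x)-2\gamma$ with probability at least
$\gamma$. Repeat and keep the best outcome.
\end{proof}

\textbf{Online linear optimization.}
We use the online conditional gradient method~\cite{HazanKale},
\cite[Chapter~7]{Hazan}. On a polytope of diameter $D$, it deterministically
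chooses points $z^1,\dots,z^N$, using one linear optimization per step. After
choosing $z^l$, it receives an arbitrary gain vector $\ell^l$ of norm at most
$G$. It guarantees
$\frac1N\sum_l\langle\ell^l,z-z^l\rangle\le O(DGN^{-1/4})$ for every $z$ in
the polytope.

\textbf{Streaming and distributed models.}
A streaming algorithm reads the elements and their costs in an arbitrary
order. It may query the value and independence oracles only on elements that
it currently stores, including the arriving one. A value query need not have
independent support. We measure memory by the number of stored elements. The
other workspace of our algorithm is polynomial in this number, in $k$ and in
the bit length of the numbers. The lower bound allows unlimited workspace.

In the distributed model, the elements are spread arbitrarily over at most $n$
machines. In one round, a coordinator broadcasts elements and other data, and
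the machines return some of their elements. Each participant may query only
elements that it holds. We take $n,r,c_{\min},c_{\max}$ as known. In a stream,
one pass computes them.

\textbf{Bicriteria approximation algorithm.}
We assume that the instance is feasible. Fix an optimal solution $\mathbf o$
with support $O$ and cost $\opt$, so that $f(\mathbf o)=1$. A
$(\beta_1,\beta_2)$-bicriteria solution is a $k$-set $\mathbf s$ with
$\supp(\mathbf s)\in\mathcal I$, $c(\mathbf s)\le\beta_1\opt$ and
$g(\mathbf s)\ge\beta_2T$.

\section{Streaming $k$-Submodular Cover with a Matroid Constraint}
\label{sec:alg}

\subsection{MGS algorithm and its complexity analysis}

We call the method the Matroid Growing-Step algorithm (MGS). Let
$\epsilon\in(0,1/10)$ and $\gamma=\epsilon/30$. We may assume
$H\le1+\log_2n$. Fix an absolute constant $\sigma_*\in(0,1)$ so small that
\begin{equation}\label{eq:small}
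\sum_{i\ge0}\sigma_*^{\,0.03\cdot1.02^i}\le10^{-4}.
\end{equation}
Let $\sigma_j=\sigma_*^{\,1.02^{m-j}}$ for $-1\le j\le m$, where $m\ge1$ is
the least integer for which $\sigma_{-1}\le\epsilon$. Then
\[
\sigma_{j-1}=\sigma_j^{1.02}\le\sigma_j/2,\qquad
m=O(\log\log(1/\epsilon)),\qquad 1/\sigma_{-1}\le\poly(1/\epsilon).
\]

The algorithm runs several \emph{branches} side by side in the same passes. A
branch guesses a budget $B$, which is a power of two in
$[c_{\min},2rc_{\max}]$, and ignores all elements that cost more than $B$. It
sets $\Lambda_0=1$ and guesses powers of two $\Lambda_1,\dots,\Lambda_m$ in
$[\epsilon,400/\sigma_{-1}]$. The number of branches is
\[
O(\log(2r/L))\cdot(O(\log(1/\epsilon)))^m=O(\epsilon^{-1}\log(2r/L)).
\]
Each branch has two stages and produces candidate solutions with independent
supports. MGS returns the cheapest candidate $\mathbf s$ with
$f(\mathbf s)\ge\alpha-\epsilon$.

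\textbf{First stage.}
We maintain a point $x$, an independent set $I$, and a tag $t(e)$ for each
$e\in I$. Initially $x=0$ and $I=\emptyset$. For $j=1,\dots,m$, we run
Algorithm~\ref{alg:phase} with $\sigma=\sigma_j$ and $\Lambda=\Lambda_{j-1}$,
and call its output $(x^j,I_j,t_j)$. The pass revises $I$ with the help of a
temporary point $v$. Then every element of the revised set receives mass
$\sigma$ in $x$.

\begin{algorithm}[t]
\caption{One phase of the first stage}\label{alg:phase}
\begin{algorithmic}[1]
\REQUIRE A state $(x,I,t)$, a step size $\sigma$ and a guess $\Lambda$
\STATE $\rho\leftarrow\sqrt\sigma$,\quad
$I^0\leftarrow\{e\in I:t(e)\ge\rho\Lambda c(e)/B\}$
\STATE $Q\leftarrow I^0$ with weights $w=t$,\quad $v\leftarrow x$,\quad
$A\leftarrow0$
\FOR{each $e\notin I^0$ in the stream, as long as $A\le72\Lambda$}
\STATE Choose $i_e\in\arg\max_i\partial_{e,i}F(v)$ and set
$w(e)\leftarrow\partial_{e,i_e}F(v)$
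\IF{$w(e)>2\pi(e)+\rho\Lambda(1/r+c(e)/B)$}
\STATE Insert $e$ into $Q$; if a circuit arises, evict its lightest element
\STATE $v_{e,i_e}\leftarrow v_{e,i_e}+\rho$,\quad $A\leftarrow A+w(e)$
\ENDIF
\ENDFOR
\FOR{each $e\in Q$, taking the elements of $Q\setminus I^0$ first}
\STATE $y_i\leftarrow\partial_{e,i}F(x)$ and
$p_i\leftarrow y_i^{k-1}/\sum_{i'}y_{i'}^{k-1}$ (uniform if $y=0$)
\STATE $x_e\leftarrow x_e+\sigma p$,\quad $t'(e)\leftarrow\sum_ip_iy_i$
\ENDFOR
\RETURN $(x,Q,t')$
\end{algorithmic}
\end{algorithm}

A phase takes one pass and accepts at most $72r/\rho+1$ elements. So the
first stage stores $r\poly(1/\epsilon)$ elements per branch.

\textbf{Completing the point.}
Let $x=x^m$. For every element, put
\[
u_e=1-|x_e|,\qquad \beta_e=\sum_{j\in[m]:\,e\notin I_j}\sigma_j,\qquad
\xi_e=\gamma+(2\beta_e)^{1.05}.
\]
The residual utility is $G(\nu)=F(x+u\circ\nu)-F(x)$, where
$(u\circ\nu)_e=u_e\nu_e$. Its gradient is nonincreasing and has entries in
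$[0,1]$. For a set $W$ of stored elements, let $P(W)$ consist of the points
$z$ supported on $W$ such that $(|z_e|)_e$ lies in the matroid polytope and
$\sum_ec(e)|z_e|\le B$.

We think of $z\in P(W)$ as a fractional guess of $\mathbf o$. It determines a
completion $\hat x(z)$ of $x$ and a gain vector $\ell(z)$, as follows. Let
$J=\lceil100/\gamma\rceil$ and
\[
\theta_j=1-\frac{j-1}J,\qquad \eta_j=\frac{R\theta_j}{\kappa+\theta_j},\qquad
\tau_j=R-\eta_j,\qquad \delta_j=\eta_j-\eta_{j+1}.
\]
Here $\eta_1=1$ and $\eta_{J+1}=0$, so $\delta_1,\dots,\delta_J$ sum to $1$.
Put $\mu_e=(1-\xi_e)z_e$. Starting from $\nu^0=0$, define
$\nu^j=\nu^{j-1}+d^j$ for $j\in[J]$ by
\begin{equation}\label{eq:path}
d^j_{e,i}=\frac{\mu_{e,i}K^j_e}{\tau_j+\eta_j\mu_{e,i}},\qquad
K^j_e=\frac{\delta_j(1-|\nu^{j-1}_e|)}{1-\eta_{j+1}S^j_e},\qquad
S^j_e=\sum_i\frac{\mu_{e,i}}{\tau_j+\eta_j\mu_{e,i}} .
\end{equation}
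Let $y^j=\int_0^1\nabla G(\nu^{j-1}+sd^j)\,ds$ and
$a^j_{e,i}=\delta_j(1-|\nu^j_e|)+\eta_j(|d^j_e|-d^j_{e,i})$. We set
\[
\hat x(z)=x+u\circ\nu^J,\qquad
\ell(z)_{e,i}=(1-\xi_e)\sum_{j=1}^Ja^j_{e,i}\,y^j_{e,i}.
\]
A \emph{context} of $z$ is a sample of the point
$x+u\circ(\nu^{j-1}+sd^j)$, where $j$ has probability $\delta_j$ and $s$ is
uniform in $[0,1]$.

\textbf{Second stage.}
Start with $W=I_1\cup\dots\cup I_m$. Repeat the following steps
$\lceil400H/\sigma_{m-1}\rceil+1=O(H)$ times. Each repetition takes one pass
and stores a \emph{test} that marks some elements.

\begin{enumerate}
\item During the pass, add each $e$ to $W$ independently with probability
$p_e=\min\{1,n^{h(e)/H-1}\}$, where $h(e)$ is the number of earlier tests that
mark $e$.

\item Run online linear optimization on $P(W)$, for enough steps $N$ to make
the average regret at most $\gamma$. As the gain at $z^l$, use a nonnegative
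estimate of $\ell(z^l)$ with error at most $\gamma/r$ per coordinate. Round
every $\hat x(z^l)$ by Lemma~\ref{lem:round} to obtain candidates.

\item For $e\in W$, let $b(e)$ be the largest average estimated gain of a
label of $e$. Find $\lambda\ge0$ minimizing
$\lambda B+\max\{(b-\lambda c)(Q):Q\subseteq W,\ Q\in\mathcal I\}$, and a
maximizing set $Q$. Give $Q$ the weights $b-\lambda c$, rounded up to
multiples of $\gamma/r$, and let $\pi$ be the resulting prices.

\item Let $\mathbf X$ be a context of $z^l$ for a uniform $l\in[N]$, and put
\[
q(e)=(1-\xi_e)u_e\max_i\EE\,\Delta_{(e,i)}f(\mathbf X_{-e}).
\]
Store $M=O(r\gamma^{-2}\log(nk/\epsilon))$ independent copies of $\mathbf X$,
and let $\hat q$ be the empirical version of $q$. The new test marks $e$ if
\begin{equation}\label{eq:test}
(1-\gamma)\hat q(e)>\lambda c(e)+\pi(e)+3\gamma/r .
\end{equation}
\end{enumerate}

A test can be evaluated on an arriving element using only stored elements.
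Linear optimization over $P(W)$ takes polynomial time, and so do all other
steps. MGS makes $m+O(H)$ passes. We bound the size of $W$ in the proof of
Theorem~\ref{thm:upper}.

\subsection{Proof of Main Result}

Fix the budget with $\opt\le B<2\opt$. For any point $x$ and any
$Z\subseteq O$, let $x\oplus Z$ be obtained by giving the unassigned mass
$1-|x_e|$ of each $e\in Z$ to the label $\mathbf o(e)$. Put
\[
D_x(Z)=F(x\oplus Z)-F(x).
\]
The set function $D_x$ is monotone and submodular. It is nonincreasing in
$x$, and $D_x(Z)\le\sum_{e\in Z}\partial_{e,\mathbf o(e)}F(x)$. We measure
progress by the \emph{surplus}
\begin{equation}\label{eq:surplus}
E(x)=\epsilon+RF(x)+D_x(O)-1=\epsilon+\kappa F(x)+F(x\oplus O)-1 .
\end{equation}
Initially $E(0)=\epsilon$. The purpose of the first stage is to make
$D_x(O\setminus I)$ at most a constant times $E(x)$. We first analyze it with
exact derivatives; Remark~\ref{rmk:est} deals with sampling.

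\begin{lemma}\label{lem:label}
Each iteration of the last loop of Algorithm~\ref{alg:phase} satisfies
$\max_iy_i\le2t'(e)$ and increases $F(x)$ by $\sigma t'(e)$. It does not
decrease $E(x)$. If $e\notin O$, it increases $E(x)$ by at least
$\kappa\sigma t'(e)$.
\end{lemma}

\begin{proof}
As in~\cite{ITY}, the inequality
$y_iy_{i'}^{k-1}\le y_i^k/k+\kappa y_{i'}^k$, summed over $i'\ne i$, gives
$(1-p_i)y_i\le\kappa t'(e)$. Hence $y_i\le\kappa t'(e)+p_iy_i\le2t'(e)$. The
change of $F$ follows because $F$ is affine in $x_e$.

If $e\notin O$, then $F(x\oplus O)$ does not decrease. If $\mathbf o(e)=i$,
then in $x\oplus O$ a mass $\sigma(1-p_i)$ moves from label $i$ to other
labels. This loses at most $\sigma(1-p_i)y_i\le\kappa\sigma t'(e)$. Both
claims about $E$ now follow from~\eqref{eq:surplus}.
\end{proof}

In particular, every phase starts with $\partial_{e,i}F(x)\le2t(e)$ for all
$e\in I$ and $i\in[k]$. By~\eqref{eq:small}, we have $|x_e|\le1/4$ and
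$\rho\le1/4$ throughout, so all vectors in the next proof are points.

\begin{lemma}\label{lem:phase}
Suppose that a phase starts with
$\Lambda\ge D_x(O\setminus I)+t(I\setminus O)$ and returns $(x',I',t')$. Put
$\Delta=E(x')-E(x)$. Then $c(I')\le75B/\rho$ and
\[
D_{x'}(O\setminus I')+t'(I'\setminus O)\le
158\rho\Lambda+38\Delta/\sigma+2t(I\setminus O).
\]
\end{lemma}

\begin{proof}
The definition of $I^0$ gives $c(I^0\setminus O)\le B/\rho$, and
$c(I^0\cap O)\le B$. The accepted elements other than the last have total
weight at most $72\Lambda$, so they cost at most $72B/\rho$. The last one
costs at most $B$. This proves the cost bound.

The elements of $O\cap(I\setminus I^0)$ have total tag at most $\rho\Lambda$.
Therefore
\begin{equation}\label{eq:I0}
D_x(O\setminus I^0)\le\Lambda+2\rho\Lambda\le2\Lambda .
\end{equation}
Lemma~\ref{lem:label} gives
\begin{equation}\label{eq:off}
t'(I'\setminus O)\le\tfrac32\Delta/\sigma .
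\end{equation}

Let $C=I'\setminus I^0$ be the set of new elements, and let $x^C$ be the point
reached after labeling them. Put $\Gamma=F(x^C)-F(x)=\sigma t'(C)$.
Coordinatewise,
\[
x^C\oplus O\ge(1-2\sigma)(x\oplus O)+2\sigma\,(x\oplus(O\setminus C)).
\]
Concavity and~\eqref{eq:I0} thus give
\[
F(x^C\oplus O)\ge F(x\oplus O)-2\sigma D_x(O\cap C)
\ge F(x\oplus O)-4\sigma\Lambda .
\]
Since $E(x^C)\le E(x')$, it follows that
$\Gamma\le\frac32\Delta+6\sigma\Lambda$.

For $Z\subseteq C$, let $\one_Z$ be the point that gives each $e\in Z$ its
temporary label $i_e$. Decreasing increments and Lemma~\ref{lem:label} yield
\[
\rho w(Z)\le F(x+\rho\one_Z)-F(x)\le F(x^C+\rho\one_Z)-F(x)
\le\Gamma+2\rho\,t'(Z).
\]
The evicted elements have total weight at most $A/2$, so $A\le2w(C)$. Taking
$Z=C$ and then $Z=C\setminus O$, and using $\sigma=\rho^2$
and~\eqref{eq:off}, we obtain
\begin{equation}\label{eq:weights}
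A\le9\Delta/\sigma+36\Lambda,\qquad
w(C\setminus O)\le5\Delta/\sigma+6\rho\Lambda .
\end{equation}

\textbf{Case 1.} Suppose that the pass ends with $A>72\Lambda$.
Then~\eqref{eq:weights} gives $A\le18\Delta/\sigma$. Every element of
$O\setminus I'$ lies outside $I^0$ or was evicted from $I^0$. Hence
\[
D_x(O\setminus I')\le2\Lambda+2\cdot A/2\le2A\le36\Delta/\sigma .
\]

\textbf{Case 2.} Suppose that $A\le72\Lambda$. Then every
$e\in O\setminus I'$ was rejected or evicted. Prices never decrease, and the
derivatives at $v$ never increase. So in both situations the final $v$ and
$\pi$ satisfy
\[
\partial_{e,\mathbf o(e)}F(v)\le2\pi(e)+\rho\Lambda(1/r+c(e)/B).
\]
Let $d=(x\oplus(O\setminus I'))-x$. We have $F(v)-F(x)=\rho A$. Concavity,
Lemma~\ref{lem:price} and~\eqref{eq:weights} give
\begin{align*}
D_x(O\setminus I')&\le2\bigl(F(v+d/2)-F(x)\bigr)
\le2\rho A+\sum_{e\in O\setminus I'}\partial_{e,\mathbf o(e)}F(v)\\
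&\le146\rho\Lambda+2w(I'\setminus O)
\le158\rho\Lambda+10\Delta/\sigma+2t(I\setminus O).
\end{align*}

In both cases, the lemma follows from $D_{x'}\le D_x$ and~\eqref{eq:off}.
\end{proof}

\begin{lemma}\label{lem:stage1}
In some branch, the point $x=x^m$ and the surplus $E=E(x)$ satisfy
\[
E\ge\epsilon/2,\qquad \sum_ec(e)|x_e|\le B,\qquad
D_x(O\setminus I_j)\le200E/\sigma_{j-1}\quad(j\in[m]).
\]
\end{lemma}

\begin{proof}
For $j=1,\dots,m$ in turn, let $\Lambda_j$ be the least power of two that is
at least
\[
\max\{\epsilon,\ D_{x^j}(O\setminus I_j)+t_j(I_j\setminus O)\}.
\]
Then Lemma~\ref{lem:phase} applies to every phase. The numbers $E_j=E(x^j)$
are nondecreasing and lie in $[\epsilon,2]$.

We claim that $\Lambda_j\le100E_j/\sigma_{j-1}$. This holds for $j=0$ because
$\sigma_{-1}\le\epsilon$. For $j\ge1$, we have
$t_{j-1}(I_{j-1}\setminus O)\le\frac32E_j/\sigma_{j-1}$, by~\eqref{eq:off} or
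because $I_0=\emptyset$. Since
$\sigma_{j-2}=\sigma_{j-1}\sigma_j^{0.0204}$, induction and~\eqref{eq:small}
give
\[
\Lambda_j\le316\sqrt{\sigma_j}\,\Lambda_{j-1}+\frac{82E_j}{\sigma_{j-1}}
\le\bigl(31600\,\sigma_j^{0.4796}+82\bigr)\frac{E_j}{\sigma_{j-1}}
\le\frac{86E_j}{\sigma_{j-1}} .
\]
This proves the claim, and it shows that these guesses are in the enumerated
range. The bound on $D_x$ follows from $D_x\le D_{x^j}$. Finally,
$\sum_ec(e)|x_e|=\sum_j\sigma_jc(I_j)\le75B\sum_j\sqrt{\sigma_j}\le B$.
\end{proof}

\begin{rmk}\label{rmk:est}
The algorithm estimates each derivative by sampling, with additive error at
most $\zeta$. The inequalities for $p$ and the acceptance test hold exactly for
the estimates. Every other inequality above involves $\poly(r/\epsilon)$
derivatives with coefficients $\poly(1/\epsilon)$, so it changes by at most
$\zeta\poly(r/\epsilon)$. We choose $\zeta=1/\poly(r/\epsilon)$ so that these
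errors total at most $\epsilon/100$. The gaps between $86$, $100$ and $200$,
and between $\epsilon$ and $\epsilon/2$, absorb them. Thus
Lemma~\ref{lem:stage1} holds with high probability.
\end{rmk}

From now on we consider this branch. Order $O$ arbitrarily, and let
$\omega(e)$ be the marginal value of $e$ for $D_x$ along this order. Then
$\omega(O)=D_x(O)\le1$, and $\omega(Z)\le D_x(Z)$ for all $Z\subseteq O$. The
sum defining $\beta_e$ is at most twice its largest term, so
$\xi_e\le\gamma+5\sum_{j:\,e\notin I_j}\sigma_j^{1.05}$.
Lemma~\ref{lem:stage1} and~\eqref{eq:small} give
\begin{equation}\label{eq:xi}
\sum_{e\in O}\xi_e\,\omega(e)\le\gamma+1000E\sum_{j=1}^m\sigma_j^{0.03}
\le\gamma+E/10 .
\end{equation}
The next lemma shows that this is all we pay for the capacity used by the
first stage.

\begin{lemma}\label{lem:linear}
For every $z\in P(W)$, the following statements hold.
\begin{enumerate}
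\item[(a)] The point $\hat x(z)$ satisfies the hypotheses of
Lemma~\ref{lem:round}.
\item[(b)] We have $\langle\ell(z),z\rangle\le2$. For every $Z\subseteq O$,
\[
RF(\hat x(z))\ge RF(x)+\sum_{e\in Z}(1-\xi_e)\omega(e)
+\langle\ell(z),z\rangle-\sum_{e\in Z}\ell(z)_{e,\mathbf o(e)} .
\]
\item[(c)] The entries of $\ell(z)$ lie in $[0,1]$. If $\mathbf X$ is a
context of $z$, then
$\ell(z)_{e,i}\ge(1-\xi_e)u_e\EE\,\Delta_{(e,i)}f(\mathbf X_{-e})-|z_e|$,
with equality if $z_e=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(a)} Fix $e$ and put $s=|\mu_e|\le1-\gamma$. The definitions give
\[
\kappa\eta_j=\theta_j\tau_j,\qquad
\frac{\delta_j}{\tau_j}=\frac{b_j}J,\quad\text{where }
b_j=\frac1{\kappa+\theta_{j+1}} .
\]
By Jensen's inequality, $S^j_e\le s/(\tau_j+\eta_js/k)$. Hence
$\eta_jS^j_e<1$, and~\eqref{eq:path} is well defined. It gives
\[
\frac{1-|\nu^{j-1}_e|}{1-|\nu^j_e|}
=1+\frac{\delta_jS^j_e}{1-\eta_jS^j_e}\le1+b_j\phi_j,\quad\text{where }
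\phi_j=\frac{s/J}{1-\theta_js}\le\frac1{100}.
\]
The product $\prod_j(1+\phi_j)$ telescopes to $1/(1-s)$. Thus
$\sum_j\phi_j\le1.01\ln\frac1{1-s}$. Also, since $\kappa\ge2/3$,
\[
\frac1J\sum_jb_j\le\ln(1+1/\kappa)+\frac1J\le0.93 .
\]
This is the essential use of $k\ge3$. The sequence $b_j$ increases and
$\phi_j$ does not, so Chebyshev's sum inequality gives
$\sum_jb_j\phi_j\le\frac{20}{21}\ln\frac1{1-s}$. We conclude that
\[
|\nu^J_e|\le1-(1-s)^{20/21}\le|z_e|\bigl(1-\xi_e^{20/21}\bigr)
\le|z_e|(1-2\beta_e).
\]
The middle step uses $s=(1-\xi_e)|z_e|$ and convexity in $|z_e|$. Since
$u_e\ge1/2$ and $u_e-\beta_e=1-\sum_{j\in[m]}\sigma_j$, we obtain
\[
|\hat x(z)_e|\le\sum_{j:\,e\in I_j}\sigma_j
+\Bigl(1-\sum_{j\in[m]}\sigma_j\Bigr)|z_e| .
\]
The right side is a convex combination of vectors in the matroid polytope.
Its cost is at most $2B$ by Lemma~\ref{lem:stage1}.

\textbf{(b)} Fix $Z'\subseteq Z$. Let $\nu$ move along the polygonal path
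$\nu^0,\dots,\nu^J$, and follow $G(\nu\oplus Z')$, which starts at $D_x(Z')$.
On segment $j$, only the coordinates $(e,\mathbf o(e))$ with $e\in Z'$ can
decrease. They do so at the rates $|d^j_e|-d^j_{e,\mathbf o(e)}$. Since
$0\le\nabla G(\nu\oplus Z')\le\nabla G(\nu)$ and $\nabla G(\nu^j)\le y^j$,
every $j\in[J]$ satisfies
\[
D_x(Z')\le G(\nu^j)+\sum_{e\in Z'}\Bigl[(1-|\nu^j_e|)\,y^j_{e,\mathbf o(e)}
+\sum_{l\le j}\bigl(|d^l_e|-d^l_{e,\mathbf o(e)}\bigr)y^l_{e,\mathbf o(e)}\Bigr].
\]
Multiply by $\delta_j$ and sum over $j$. As
$G(\nu^j)=\sum_{l\le j}\langle d^l,y^l\rangle$, this gives
\[
\omega(Z')\le D_x(Z')\le\sum_j\eta_j\langle d^j,y^j\rangle
+\sum_{e\in Z'}\sum_ja^j_{e,\mathbf o(e)}\,y^j_{e,\mathbf o(e)} .
\]
Now let $Z'$ contain each $e\in Z$ with probability $1-\xi_e$. Taking
expectations,
\begin{equation}\label{eq:hybrid}
\sum_{e\in Z}(1-\xi_e)\omega(e)\le\sum_j\eta_j\langle d^j,y^j\rangle
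+\sum_{e\in Z}\ell(z)_{e,\mathbf o(e)} .
\end{equation}
By~\eqref{eq:path}, $|d^j_e|=K^j_eS^j_e$, and hence
$K^j_e=\delta_j(1-|\nu^j_e|)+\eta_j|d^j_e|$. So
$a^j_{e,i}=K^j_e-\eta_jd^j_{e,i}$ and $\mu_{e,i}a^j_{e,i}=\tau_jd^j_{e,i}$.
Therefore
\[
\langle\ell(z),z\rangle=\sum_j\tau_j\langle d^j,y^j\rangle
=RG(\nu^J)-\sum_j\eta_j\langle d^j,y^j\rangle .
\]
This is at most $2$, and together with~\eqref{eq:hybrid} it proves (b).

\textbf{(c)} We have
$\sum_ja^j_{e,i}\le\sum_j\delta_j(1-|\nu^j_e|)+\sum_j\eta_j|d^j_e|=1$. Also,
$a^j_{e,i}\ge\delta_j(1-|z_e|)$, with equality if $z_e=0$. Finally,
$\sum_j\delta_jy^j_{e,i}=u_e\EE\,\Delta_{(e,i)}f(\mathbf X_{-e})\le1$.
\end{proof}

\begin{lemma}\label{lem:test}
Consider one repetition of the second stage, and let $U$ be the set marked by
its test. With high probability, the following statements hold.
\begin{enumerate}
\item[(a)] Either some candidate has $f(\mathbf s)\ge\alpha-\epsilon$, or the
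set $Y=(O\cap U)\setminus W$ has $\omega(Y)\ge E/2$.
\item[(b)] $\sum_{e\in U}p_e=O(r^2\epsilon^{-2}\log^2(nk/\epsilon))$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Chernoff bounds, we may assume that all gain estimates are accurate and
that $|\hat q(e)-q(e)|\le\gamma q(e)+\gamma/r$ for every $e$. Each context is
sampled from a point of total mass at most $r$. So we may also assume that the
stored contexts have total size at most $2Mr$.

Put $\bar\ell=\frac1N\sum_l\ell(z^l)$ and
$\Phi=\frac1N\sum_l\langle\ell(z^l),z^l\rangle\le2$. By linear programming
duality, the minimum in Step~3 is the largest average estimated gain of a
point of $P(W)$. The regret bound makes it at most $\Phi+2\gamma$. Rounding
the weights adds at most $\gamma$, so Lemma~\ref{lem:price} gives
\begin{equation}\label{eq:dual}
\lambda c(O)+\pi(O)\le\Phi+3\gamma .
\end{equation}
Since $Q$ has maximum weight, $b(e)\le\lambda c(e)+\pi(e)$ on $W$. Hence
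\begin{equation}\label{eq:inW}
\max_i\bar\ell_{e,i}\le\lambda c(e)+\pi(e)+\gamma/r\qquad(e\in W).
\end{equation}

\textbf{(a)} For $e\notin W$, Lemma~\ref{lem:linear}(c) gives
$\max_i\bar\ell_{e,i}=q(e)$. If such an element is unmarked, then
$(1-\gamma)^2q(e)\le\lambda c(e)+\pi(e)+4\gamma/r$.
With~\eqref{eq:dual} and~\eqref{eq:inW}, this yields
\[
\sum_{e\in O\setminus Y}\bar\ell_{e,\mathbf o(e)}
\le\frac{\Phi+7\gamma}{(1-\gamma)^2}\le\Phi+14\gamma .
\]
Average Lemma~\ref{lem:linear}(b) over $l$, with $Z=O\setminus Y$.
By~\eqref{eq:surplus} and~\eqref{eq:xi},
\[
\frac RN\sum_lF(\hat x(z^l))\ge1-\epsilon+0.9E-\omega(Y)-15\gamma .
\]
If no candidate has value at least $\alpha-\epsilon$, then by
Lemma~\ref{lem:round} the left side is at most $1-R\epsilon+4\gamma$. In that
case, $\omega(Y)\ge0.9E+\kappa\epsilon-19\gamma\ge E/2$.

\textbf{(b)} Suppose that $e\in W$ and $\frac1N\sum_l|z^l_e|\le\gamma/r$.
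Lemma~\ref{lem:linear}(c) and~\eqref{eq:inW} give
\[
(1-\gamma)\hat q(e)\le q(e)+\gamma/r\le\lambda c(e)+\pi(e)+3\gamma/r,
\]
so $e$ is unmarked. Each $z^l$ has total mass at most $r$. It follows that
$|U\cap W|\le r^2/\gamma$.

The set $U$ is determined by the stored contexts, the set $Q$, its weights and
$\lambda$. The weights are multiples of $\gamma/r$ in $[0,3]$. Once the other
data are fixed, varying $\lambda$ in~\eqref{eq:test} produces at most $n+1$
sets. Thus $U$ belongs to a family of at most $\exp(s_0)$ sets that is fixed
before the pass, where
$s_0=\Theta(r^2\gamma^{-2}\log^2(nk/\epsilon))$.

Take any member of this family whose sampling probabilities sum to more than a
sufficiently large multiple of $s_0$. Step~1 samples more than $r^2/\gamma$ of
its elements, except with probability $\exp(-2s_0)$. By a union bound, no such
member equals $U$.
\end{proof}

\begin{theorem}\label{thm:upper}
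Let $k\ge3$, let $\epsilon\in(0,1/10)$, and let $H\ge1$ be an integer. On
every feasible $k$SC-M instance with monotone utility, MGS returns with high
probability an
\[
\Bigl(O(\log(1/\epsilon)),\ \frac{k}{2k-1}-\epsilon\Bigr)
\]
bicriteria solution. It makes $O(H+\log\log(1/\epsilon))$ passes and stores
at most $n^{1/H}\poly(r,1/\epsilon,\log(nk/L))$ elements. Its running time is
polynomial in $n$, $k$, $1/\epsilon$ and the bit length of the numbers. All
hidden constants are absolute.
\end{theorem}

\begin{proof}
We first bound the memory. Initially $\sum_ep_e\le1$. One repetition increases
this sum by at most $n^{1/H}\sum_{e\in U}p_e$. By Lemma~\ref{lem:test}(b),
with high probability,
\[
|W|\le mr+O\bigl(H^2n^{1/H}r^2\epsilon^{-2}\log^2(nk/\epsilon)\bigr)
\]
throughout our branch. All tests use only elements of $W$. We abort any branch
that exceeds this bound. Multiplying by the number of branches gives the
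stated memory.

We next prove the guarantee. After Step~1 of each repetition, consider
\[
\Pi=\sum_{e\in O\setminus W}\omega(e)\,(H-h(e)).
\]
An element with $h(e)\ge H$ is always sampled, so $\Pi\ge0$. Since
$I_m\subseteq W$, Lemma~\ref{lem:stage1} shows that initially
$\Pi\le200HE/\sigma_{m-1}$.

Suppose that a repetition finds no candidate of value at least
$\alpha-\epsilon$. Each element of $Y$ is marked once more, so
Lemma~\ref{lem:test}(a) shows that $\Pi$ drops by at least $E/2$. This can
happen at most $400H/\sigma_{m-1}$ times, so some repetition succeeds. By
Lemma~\ref{lem:round}, its candidate costs at most
$2(3+\log_2(1/\gamma))\opt$. The output costs no more than this candidate.
\end{proof}

\begin{corollary}\label{cor:dist}
Under the assumptions of Theorem~\ref{thm:upper}, the same guarantee can be
attained in $O(H\log\log(1/\epsilon))$ distributed rounds. The number of
elements held by the coordinator, broadcast, or returned in a round obeys the
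same memory bound.
\end{corollary}

\begin{proof}
A pass of the second stage takes one round. We simulate a phase by the
sample-and-prune method of~\cite{KMVV}. Let $K$ be a sufficiently large
multiple of $r/\rho+\log(nk/\epsilon)$. In round $i=0,\dots,H-1$, the
coordinator broadcasts its state. The machines discard every element that
fails the acceptance test, and return each survivor with probability
$p=\min\{1,Kn^{(i+1)/H-1}\}$. The coordinator processes the returned elements
in a fixed order.

Reveal the sampling coins in that order. Call an element \emph{active} if it
would be accepted at its turn, were it sampled. At most $72r/\rho+1$ elements
are accepted, so with high probability at most $K/p$ are active. Unless the
phase has stopped, the other elements fail the test and are discarded in the
next round. With estimated derivatives, the machines raise their threshold by
$2\zeta$ to ensure this.

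Hence $O(Kn^{1/H})$ elements are returned per round, and the last round has
$p=1$. The proof of Lemma~\ref{lem:phase} is unchanged, because it only uses
that each rejected element fails the test at some moment.
\end{proof}

\section{Unit-cost $k$-submodular cover and the lower bound}\label{sec:unit}

With unit costs, the budget can be absorbed into the matroid.

\begin{corollary}\label{cor:unit}
For unit costs, Theorem~\ref{thm:upper} and Corollary~\ref{cor:dist} hold with
the bicriteria guarantee $(1,\ k/(2k-1)-\epsilon)$.
\end{corollary}

\begin{proof}
Try every $B\in[r]$, and truncate the matroid to rank $B$ in the branches
with that budget. A branch with $B=\opt$ succeeds, and all its candidates have
at most $\opt$ elements.
\end{proof}

We now show that unit costs already force the number of passes. The hard
instance consists of levels whose importance decreases very quickly. The
useful elements of a level are hidden among decoys until the previous level
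has been explored. The notation below is local to this section.

\textbf{The matroid and the hidden data.}
Fix $k\ge3$ and a number $d\ge2$ of levels. For $j\in[d]$, put
\[
N_j=10^{\,8^{d-j}},\qquad \rho_j=N_j^{-2},\qquad \zeta=\frac1{6N_1},\qquad
\zeta'=\frac{\zeta}{8k},\qquad M=2+\frac1{\rho_1\zeta'} .
\]
Let $m$ be a large integer. Set $r_d=\lceil\log^2m\rceil$,
$r_{j-1}=r_j/\rho_j$, $r=\sum_jr_j$ and $a_j=r_j/(1-3\zeta)$.

The ground set consists of cells $V_{j,q}$ of size $m$, for $j\in[d]$ and
$q\in[r]$. Thus $n=drm$ and $r=\Theta(\log^2n)$. We call $\bigcup_qV_{j,q}$
\emph{block} $j$, and $\bigcup_jV_{j,q}$ \emph{part} $q$. A set is independent
if it contains at most one element of each part.

The following data are chosen uniformly and independently at random.
\begin{itemize}
\item A partition $A_1,\dots,A_d$ of $[r]$ with $|A_j|=r_j$. We write
$\Theta_j=A_j\cup\dots\cup A_d$, so that $|\Theta_j|\le2r_j$.
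\item One \emph{key} in every cell. The other elements are \emph{decoys}.
\item One \emph{secret label} for every part.
\end{itemize}

\textbf{The utility.}
Let $h(s)=\alpha(1-(1-s)^R)$, so that $h'(s)=(1-s)^\kappa$. For $u,z\ge0$ with
$u+z<1$, define
\[
\Gamma(u,z)=h(s)+(u+z-s)h'(s),\qquad s=\min\{u+z,\ u/\kappa\}.
\]
This function is continuously differentiable, with
\[
\Gamma_z=(1-s)^\kappa,\qquad \Gamma_u=(1-s)^{\kappa-1}(1-u-z).
\]
Both derivatives lie in $[0,1]$ and are nonincreasing in both variables. The
only case that needs a calculation is $\Gamma_{uu}$ in the region
$s=u/\kappa$. There $1-u-z\le1-s$ gives
$\Gamma_{uu}\le(1-s)^{\kappa-1}(1/\kappa-2)\le0$. Note also that
$\Gamma(0,z)=z$, and that $\Gamma(u,z)=h(u+z)$ whenever $(k-1)z\le u$.

Fix a level $j$ and a $k$-set. If the $k$-set contains exactly $b$ decoys of
$V_{j,q}$, let $t_q=1-(1-1/M)^b$. Let $z_q=1$ if it contains the key of this
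cell with the secret label, and $z_q=t_q$ otherwise. Let $u_q=1$ if it
contains the key with another label, and $u_q=t_q$ otherwise. If it contains
$n_q$ elements of the cell in all, then
\begin{equation}\label{eq:phi}
\varphi_q:=(M-2)t_q+u_q+z_q=M\bigl(1-(1-1/M)^{n_q}\bigr).
\end{equation}
For $A\subseteq[r]$, write $t(A)=\frac1{a_j}\sum_{q\in A}t_q$ and
$\bar t=t([r])$. Use the same notation for $u$, $z$ and $\varphi$. Put
\[
\Psi_j=(M-2)\,t([r]\setminus\Theta_j)+\psi_j\bigl((M-2)\,t(\Theta_j)\bigr),
\qquad \psi_j(s)=\min\{s,\ 8\rho_j+\rho_js\}.
\]
Define $g_j=1$ if $\bar t>\zeta$, and otherwise
\begin{equation}\label{eq:gj}
g_j=\min\Bigl\{1,\ \Psi_j+
\min\bigl\{\bar u+\bar z,\ \Gamma(\zeta+u(A_j),\,z(A_j))\bigr\}\Bigr\}.
\end{equation}
Since $u_q+z_q\le1+t_q$, the arguments of $\Gamma$ sum to at most $1-\zeta$.
The choice of $M$ ensures that
\begin{equation}\label{eq:sat}
\bar t\ge\zeta'\quad\Longrightarrow\quad\Psi_j\ge1\ \text{ and }\ g_j=1 .
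\end{equation}
The utility and the threshold are $g=\sum_jN_jg_j$ and
$T=(1-3\zeta)\sum_jN_j$.

\begin{lemma}\label{lem:valid}
For large $m$, the function $g$ is monotone and $k$-submodular, and the
instance is feasible.
\end{lemma}

\begin{proof}
Fix a label for every element. Then $t_q$, $u_q$ and $z_q$ are monotone
submodular set functions. View~\eqref{eq:gj} as a function of all these
quantities on the region $\bar t\le\zeta$. It is nondecreasing.

It also has decreasing increments. This is clear for $\Psi_j$. The inner
minimum equals $\bar u+\bar z-\max\{0,\bar u+\bar z-\Gamma\}$. Here
$\bar u+\bar z-\Gamma$ is nondecreasing and has increasing increments, so its
positive part has both properties too. Truncating at $1$ preserves decreasing
increments.

A nondecreasing function with decreasing increments, composed with monotone
submodular functions, is monotone and submodular. It remains to check the
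boundary of the region. Monotonicity is clear. For submodularity, it suffices
to consider adding two elements to a set. If the set has $\bar t\ge\zeta'$,
all four values equal $1$ by~\eqref{eq:sat}. Otherwise all four sets have
$\bar t\le\zeta$.

For feasibility, select for every $j$ and every $q\in A_j$ the key of
$V_{j,q}$, with its secret label. Then $g_j=1-3\zeta$, because
$\Gamma(\zeta,z)\ge\Gamma(0,z)=z$.
\end{proof}

Call a $k$-set \emph{$j$-poor} if it contains at most $\zeta'a_j$ keys of
block $j$. Among its keys in the cells $V_{j,q}$ with $q\in A_j$, suppose that
$Z$ have the secret label and $U$ do not. Call it \emph{$j$-balanced} if
$(k-1)Z\le U+\zeta a_j/2$. The value of $g_j$ simplifies in three situations.

\begin{enumerate}
\item[(F1)] On a $j$-balanced $k$-set, we may replace $\Gamma(u,z)$ by
$h(u+z)$ in~\eqref{eq:gj}. Indeed, we may assume $\bar t<\zeta'$
by~\eqref{eq:sat}, and then
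$(k-1)z(A_j)-u(A_j)\le\zeta/2+k\zeta'\le\zeta$. The resulting formula does not
involve the secret labels.

\item[(F2)] On a $j$-poor $k$-set, $g_j=\min\{1,\Psi_j+\bar u+\bar z\}$.
Indeed, if $\bar t<\zeta'$, then $\bar u+\bar z\le3\zeta'\le h(\zeta)$, which
is at most the $\Gamma$ term. This formula involves only $\Theta_j$ and the
keys of block $j$.

\item[(F3)] Restrict a $j$-poor $k$-set to block $j$, and delete elements in a
fixed order until $\bar\varphi\le2$. Suppose that the remainder has
$\varphi(\Theta_j)\le8\rho_j$. Then the original $k$-set has
$g_j=\min\{1,\bar\varphi\}$. For the remainder, this follows from (F2). If
anything was deleted, the remainder has $\bar\varphi\ge1$, and monotonicity
applies. By~\eqref{eq:phi}, this formula involves no hidden data.
\end{enumerate}

\begin{lemma}\label{lem:gap}
A $k$-set with independent support that is $d$-poor, and $j$-balanced for all
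$j<d$, has utility less than $(\alpha-1/N_1)T$.
\end{lemma}

\begin{proof}
Let $y_j$ be the fraction of the parts in $A_j$ in which no element of block
$j$ is selected. At most $\sum_{l<j}y_lr_l$ elements of block $j$ are selected
outside $\Theta_j$, and at most $2r_j$ inside. Hence
\[
\Psi_j\le10\rho_j+\sum_{l<j}y_lr_l/r_j .
\]
Also, $u(A_j)+z(A_j)\le(1-y_j)(1-3\zeta)$. By (F1), (F2) and~\eqref{eq:sat},
\[
g_j\le\Psi_j+h\bigl(1-(1-\zeta)y_j\bigr)\le\Psi_j+\alpha-y_j^2/4\quad(j<d),
\qquad g_d\le\Psi_d+3\zeta' .
\]
The numbers $N_j/r_j$ decrease at least by half from one level to the next. So
$\sum_{j>l}N_jr_l/r_j\le2N_{l+1}^3$. Since $N_l=N_{l+1}^8$, the terms that
involve $y_l$ contribute at most
\[
2N_{l+1}^3y_l-N_ly_l^2/4\le4/N_{l+1}^2 .
\]
Put $\Sigma=\sum_jN_j\le2N_1$ and recall that $N_d=10$. We obtain
\[
g\le\alpha(\Sigma-10)+30\zeta'
+\sum_j\Bigl(\frac{10}{N_j}+\frac4{N_j^2}\Bigr)<\alpha\Sigma-3 .
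\]
On the other hand, $\Sigma-1\le T\le2N_1$, so
$(\alpha-1/N_1)T\ge\alpha\Sigma-3$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $k\ge3$ and $p\ge1$, and let $\epsilon=10^{-8^{p+1}}$. Consider a
randomized $p$-pass algorithm that stores at most $n/\log^3n$ elements and
makes polynomially many value queries, all on stored elements. For infinitely
many $n$, there is a feasible monotone $k$SC-M instance on which it returns an
independent solution of utility at least $(k/(2k-1)-\epsilon)T$ with
probability $o(1)$. The instance has unit costs and a partition matroid of
rank $O(\log^2n)$.

With $\epsilon=10^{-8^{2p+1}}$, the same holds for $p$-round distributed
algorithms that make polynomially many queries and in which each participant
holds at most $n/\log^3n$ elements. In both models, therefore,
$\Omega(\log\log(1/\epsilon))$ passes or rounds are necessary.
\end{theorem}

\begin{proof}
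Take $d=p+2$, so that $\epsilon=1/N_1$. For large $m$, we have
$n/\log^3n\le m$. Fix the random bits of the algorithm. Stream the blocks in
the order $d,d-1,\dots,1$, with a fixed order inside each block.

Divide the execution into $d-1$ epochs. For $j\le p$, epoch $j$ ends just
before block $j$ starts in pass $j$. The last epoch is the rest of the
execution. No element of block $j$ arrives during epoch $j$. Hence the
elements of block $j$ in any query of this epoch belong to the set that was
stored when the epoch began.

We simulate the algorithm as follows. In epoch $j$, we evaluate $g_l$ by the
formula in (F1) if $l<j$, by the formula in (F2) if $l=j$, and by the formula
in (F3) if $l>j$. By induction, the simulation up to the end of epoch $j$
depends only on $\Theta_1,\dots,\Theta_j$ and the keys of blocks $1,\dots,j$.
We bound the probability that a given query of epoch $j$ violates a condition
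needed for these formulas.

\begin{itemize}
\item The query is independent of the secret labels. Conditional on all other
data, $(k-1)Z-U$ is a sum of at most $r_l$ independent centered variables of
range $k$. By Hoeffding's inequality, the query is $l$-balanced except with
probability $\exp(-\Omega(\log^2m))$.

\item A set of at most $m$ elements that is chosen independently of the keys
of block $l$ contains at most one of them in expectation. By a Chernoff bound,
it is $l$-poor except with probability $\exp(-\Omega(\log^2m))$. For $l>j$,
apply this to the query. For $l=j$, apply it to the set stored when the epoch
began.

\item Let $l>j$. Given $\Theta_1,\dots,\Theta_{l-1}$ and the query, $\Theta_l$
is a uniform subset of $\Theta_{l-1}$ of relative size at most $2\rho_l$. For
the remainder in (F3), $\varphi(\Theta_l)$ therefore has mean at most
$4\rho_l$, and its summands are at most $M/a_l$. By the Chernoff bound for
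sampling without replacement, it exceeds $8\rho_l$ with probability
$\exp(-\Omega(\log^2m))$.
\end{itemize}

The constants here depend only on $k$ and $d$. A union bound over the
polynomially many queries shows that the simulation and the true execution
coincide with probability $1-o(1)$. The simulated output is independent of the
secret labels and of the keys of block $d$. So with probability $1-o(1)$, it
either violates the matroid constraint or satisfies the hypotheses of
Lemma~\ref{lem:gap}. Averaging over the random bits and the hidden data gives
one fixed hard instance.

For a distributed algorithm, take $d=2p+2$ and any fixed placement of the
elements. The execution consists of $2p+1$ steps of local computation,
alternating between the coordinator and the machines. Use these steps as the
epochs. In each epoch, every query lies in one of at most $n+1$ sets of at
most $m$ elements, all fixed when the epoch begins. The same argument applies,
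with a union bound over these sets.
\end{proof}

\section{Conclusions}\label{sec:con}

For monotone $k$SC-M with $k\ge3$, coming within $\epsilon$ of the optimal
utility factor takes $\Theta(\log\log(1/\epsilon))$ passes. This holds for
memory $n^{1/H}\poly(r,1/\epsilon,\log(nk/L))$ with any fixed $H\ge2$, when
polynomially many value queries on stored elements are allowed.

Several questions remain open. The factor $n^{1/H}$ enters only in the second
stage, and we do not know whether it can be removed without further passes.
For arbitrary costs, we do not claim that the cost factor
$O(\log(1/\epsilon))$ is best possible. Finally, the algorithm does not cover
$k=2$. There $k/(2k-1)$ exceeds $1-1/e$, and the spare capacity used in
Lemma~\ref{lem:linear} is not available.

\end{document}
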